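\documentclass[nofootinbib,notitlepage,onecolumn]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\thesection{\arabic{section}}
\def\thesubsection{\arabic{section}.\arabic{subsection}}
\makeatletter
\renewcommand{\p@subsection}{}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ac}{a_{\rm c}}
\newcommand{\tc}{\theta_{\rm c}}

\begin{document}

\title{Switching Diffusion as a Normal Form for Reversible Markov Processes:\\
Free Cumulants and Dynamical Condensation below the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the time integral of a bounded observable of a stationary reversible Markov process whose spectral gap is at least $r>0$. The simplest example is a switching process, whose value is redrawn from a law $W$ at Poisson rate $r$. Gu\'eneau, Majumdar and Schehr found that its scaled cumulants are, up to explicit factors, the free cumulants of $W$, and with Schorlepp they related its dynamical transitions to condensation. We prove that this example describes the general case: for every such process and observable there is a unique compactly supported law $W$ such that the rate function, wherever it is smaller than $r$, is that of the switching process with law $W$ and rate $r$. Scaled cumulants in this class are therefore always rescaled free cumulants, and this property characterizes them. Below the level $r$, each tail of the rate function has at most one singularity, which opens a linear branch. Along that branch, conditioned trajectories spend a positive fraction of their time in sets of arbitrarily small equilibrium probability. We also obtain the optimal exponential tail bound given $r$, an upper bound on the observable, and its first $2n$ scaled cumulants. Examples show that neither reversibility nor the restriction to the level $r$ can be dropped.
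\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Much of what is known about dynamical large deviations comes from solvable models. The general theory expresses the rate function of a time average through the top of the spectrum of a tilted generator~\cite{DV,Touchette}, but it says little about which functions can arise in this way. When a model is solved, it is therefore hard to tell which features of the solution belong to that model and which belong to Markov dynamics in general.

Switching diffusion is a case in point. It describes a Brownian particle whose diffusivity is redrawn at Poissonian times. Gu\'eneau, Majumdar and Schehr~\cite{GMS} discovered that its long-time cumulants are proportional to the \emph{free} cumulants of the diffusivity distribution, objects usually associated with large random matrices~\cite{Voiculescu,NSbook}. Together with Schorlepp~\cite{GSMS}, they then showed that its dynamical phase transition is a Baik--Ben Arous--P\'ech\'e (BBP) transition~\cite{BBP}, accompanied by a condensation of the trajectories. These results use the fact that the tilted generator is a diagonal operator plus a rank-one term, as it is in the growth model of Ref.~\cite{BBL}. Ref.~\cite{GSMS} closes by asking for a unified treatment of condensation across stochastic systems, and for an extension to particles that share a switching protocol.

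In this paper, we prove that the rank-one structure is present, in hidden form, in every reversible Markov process with a spectral gap. For bounded observables, and for all fluctuations whose cost per unit time is less than the gap, such a process has exactly the rate function of a switching process. Free cumulants and the fluid and coexistence phases of Ref.~\cite{GSMS} are thus general features of this class.

\subsection{Definition of the model}
\label{sec:model}

Let $Z(t)$ be a stationary c\`adl\`ag Markov process on a Polish space, with invariant probability measure $\pi$. We write $\pi(f)=\int f\,\dd\pi$ and denote the norm of $L^2(\pi)$ by $\|\cdot\|$. We assume that the process is \emph{reversible}: its semigroup on $L^2(\pi)$ is $e^{-tL}$, with $L\geq0$ self-adjoint. We also assume that its \emph{spectral gap is at least} $r>0$:
\begin{equation}
\cE(f):=\|L^{1/2}f\|^2\geq r\left(\|f\|^2-|\pi(f)|^2\right).
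\label{eq:gap}
\end{equation}
Let $V$ be a bounded real observable which is not almost surely constant. Let $m=\pi(V)$, and let $b$ be any constant with $V\leq b$. We study
\begin{equation}
A(t)=\int_0^tV(Z(s))\,\dd s,\qquad
\Psi(\theta)=\lim_{t\to\infty}\frac1t\log\big\langle e^{\theta A(t)}\big\rangle,\qquad
I(a)=\sup_{\theta\in\mathbb R}\,[\theta a-\Psi(\theta)].
\end{equation}
Here $\Psi$ is the scaled cumulant-generating function (SCGF), $I$ is the rate function, and $C_n=\Psi^{(n)}(0)$ are the scaled cumulants. If $V\geq0$ is the diffusivity of a Brownian particle, the displacement of that particle has SCGF $\Psi(q^2)$. We mostly discuss $a\geq m$ and $\theta\geq0$, since the other tail follows from $V\to-V$.

The \emph{switching process} with law $W$ and rate $r$ is the special case in which $Z(t)=D(t)\in\mathbb R$ is redrawn from $W$ at rate $r$, and $V(D)=D$. Then $\pi=W$ and $Lf=r(f-\pi(f))$, so that Eq.~\eqref{eq:gap} is an equality. We denote its SCGF and rate function by $\Psi_W$ and $I_W$.

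\subsection{Summary of Refs.~\cite{GMS,GSMS}: the switching process}
\label{sec:summary}

Let $[a_{\min},a_{\max}]$ be the convex hull of the support of $W$. The Cauchy transform $G$, the $R$-transform and the free cumulants $\kappa_n$ of $W$ are defined by
\begin{equation}
G(z)=\int\frac{W(\dd D)}{z-D},\qquad R(G(z))=z-\frac1{G(z)},\qquad R(g)=\sum_{n\geq1}\kappa_ng^{n-1}.
\end{equation}
Ref.~\cite{GMS} found that $\Psi_W(\theta)=\theta R(\theta/r)$ for $0\leq\theta<\tc$, and $\Psi_W(\theta)=\theta a_{\max}-r$ for $\theta\geq\tc$. The critical tilt, and the slope of $\Psi_W$ just below it, are
\begin{equation}
\tc=r\int\frac{W(\dd D)}{a_{\max}-D}\in(0,\infty],\qquad
\ac=a_{\max}-\frac{\int(a_{\max}-D)^{-1}\,W(\dd D)}{\int(a_{\max}-D)^{-2}\,W(\dd D)},
\label{eq:critical}
\end{equation}
where we set $\ac=a_{\max}$ if the denominator is infinite. In terms of the rate function, the solution reads
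\begin{equation}
I_W(a)=r\Big[1-\inf_{z>a_{\max}}(z-a)\,G(z)\Big],\qquad m\leq a\leq a_{\max}.
\label{eq:IW}
\end{equation}
We rederive these formulas for arbitrary $W$ in Sec.~\ref{sec:rankone}. If $W$ has a density that behaves as $(a_{\max}-D)^\nu$ at its edge, then $\tc<\infty$ for $\nu>0$ and $\ac<a_{\max}$ for $\nu>1$. In the latter case, Ref.~\cite{GSMS} showed that a critical fluid coexists with a condensate for velocities between $y_-=2\sqrt{\tc}\,\ac$ and $y_+=2\sqrt{\tc}\,a_{\max}$.

\subsection{Outline and summary of main results}
\label{sec:results}

The three theorems below hold under the assumptions of Sec.~\ref{sec:model}: a stationary reversible process with gap at least $r$, and a bounded nonconstant observable.

\medskip
\noindent\textbf{Mapping to a switching process (Sec.~\ref{sec:mapping}).} Our main result is the following.

\begin{theorem}\label{thm:main}
There is a unique compactly supported probability measure $W$ whose free cumulants satisfy
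\begin{equation}
C_n=\frac{n!}{r^{n-1}}\,\kappa_n\qquad\text{for all }n\geq1.
\label{eq:cumulants}
\end{equation}
The convex hull $[a_{\min},a_{\max}]$ of its support is the closure of $\{a:I(a)<r\}$, and
\begin{equation}
I(a)=I_W(a)\quad\text{for }a_{\min}\leq a\leq a_{\max},\qquad
\Psi(\theta)=\Psi_W(\theta)\quad\text{for }0\leq\theta<\tc .
\end{equation}
\end{theorem}

In general, $W$ is not the equilibrium law of $V$. Since every compactly supported law defines a switching process, the theorem identifies all possible sequences of scaled cumulants in our class, and all possible rate functions below the level $r$. For example, positivity of a Hankel determinant of $W$ bounds the relaxation time from below:
\begin{equation}
\frac1r\geq\frac{4C_3^2-3C_2C_4}{18\,C_2^3}.
\label{eq:relax}
\end{equation}

Two earlier results should be distinguished from Theorem~\ref{thm:main}. Le\'on and Perron~\cite{LP} bounded the generating function of a reversible chain by that of a switching chain with the same equilibrium law. Their comparison is an inequality, whereas ours is an identity. Also, the superconvergence theorem of Bercovici and Voiculescu~\cite{BV} yields a measure satisfying Eq.~\eqref{eq:cumulants} when $r$ is small enough, depending on $\Psi$. This uses only analyticity. The content of Theorem~\ref{thm:main} is that $r$ may be the full spectral gap, for all bounded observables at once, and that the identity then extends up to the level $r$.

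\medskip
\noindent\textbf{Phase diagram and dynamical condensation (Sec.~\ref{sec:condensation}).} Define $\tc$ and $\ac$ by Eq.~\eqref{eq:critical}, with $W$ from Theorem~\ref{thm:main}. For a bounded function $U$, let $\ell_t(U)=t^{-1}\int_0^tU(Z(s))\,\dd s$. We say that an event is \emph{typical at $a$} if its probability, conditioned on $A(t)\geq at$, tends to $1$ as $t\to\infty$.

\begin{theorem}\label{thm:phases}
(i) \emph{Fluid phase.} On $(m,\ac)$, the rate function is real analytic and $I''>0$. For $a$ in this interval and $\theta=I'(a)$, the operator $\theta V-L$ has a normalized top eigenfunction $v>0$. For every bounded $U$ and $\delta>0$, the event $|\ell_t(U)-\pi(v^2U)|<\delta$ is typical at $a$.

(ii) \emph{Coexistence phase.} Suppose that $\ac<a_{\max}$. Then $I(a)=r-\tc(a_{\max}-a)$ on $[\ac,a_{\max}]$, and the restriction of $\Psi$ to $(0,\tc)$ has no analytic continuation through $\tc$. The operator $\tc V-L$ has a normalized top eigenfunction $v>0$, with $\pi(v^2V)=\ac$. Fix $\ac<a<a_{\max}$ and $\delta>0$, and set
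\begin{equation}
s_-=\frac{a-\ac}{b-\ac},\qquad s_+=\frac{a-\ac}{a_{\max}-\ac}.
\end{equation}
For every bounded $U\geq0$, the event $\ell_t(U)\geq(1-s_+)\pi(v^2U)-\delta$ is typical at $a$. Moreover, there is a set $B$ of states, independent of $t$, such that $\pi(B)\leq\delta$ and the event $\ell_t(1_B)\geq s_--\delta$ is typical at $a$.
\end{theorem}

In the coexistence phase, a background frozen at its critical law $v^2\pi$ is thus accompanied by a condensate. When one can take $b=a_{\max}$, as for the switching process, $s_-=s_+$ is the lever rule of Ref.~\cite{GSMS}. The fluid statement is the occupation-time form of the equivalence with the driven process~\cite{CT}. The link between a jump of $\Psi'$ and an eigenfunction at threshold goes back, for relatively compact perturbations, to Simon~\cite{Simon}. The absence of an analytic continuation parallels Isakov's theorem for the Ising model~\cite{Isakov}. For dynamical transitions of Brownian motion, which has no gap and is not covered here, see Refs.~\cite{NT,BSS}.

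\medskip
\noindent\textbf{Optimal bounds from finitely many cumulants (Sec.~\ref{sec:bounds}).} The numbers $r,C_1,\dots,C_{2n}$ determine the first $2n$ moments of $W$. If $W$ is supported on at most $n$ points, they determine $W$ itself. Otherwise they determine two quadrature measures~\cite{Gautschi}. The Gauss measure $W_n^-$ has $n$ atoms and the same moments as $W$ up to order $2n-1$. The Gauss--Radau measure $W_n^+$ has $n+1$ atoms, the largest at $b$, and the same moments up to order $2n$.

\begin{theorem}\label{thm:bounds}
Suppose that the support of $W$ has more than $n$ points. For all $a\geq m$ and $t>0$,
\begin{equation}
I_{W_n^+}(a)\leq I(a)\leq I_{W_n^-}(a),\qquad \PP\big(A(t)\geq at\big)\leq e^{-tI_{W_n^+}(a)}.
\label{eq:bounds}
\end{equation}
The lower bound on $I$ is attained by a process with $n+1$ states and the same $r,b,C_1,\dots,C_{2n}$. The upper bound is attained by a process with $n$ states and the same $r,C_1,\dots,C_{2n-1}$.
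\end{theorem}

For $n=1$, $m=0$ and asymptotic variance $\sigma^2=C_2$, this gives
\begin{equation}
\PP\big(A(t)\geq at\big)\leq\exp\left(-\frac{2ta^2}{\big(\sqrt{\sigma^2+2ab/r}+\sigma\sqrt{1-a/b}\,\big)^2}\right),\qquad0\leq a\leq b.
\label{eq:bennett}
\end{equation}
The Bernstein inequality of Lezaud~\cite{Lezaud}, as improved by Gao, Guillin and Wu~\cite{GGW}, is Eq.~\eqref{eq:bennett} without the factor $\sqrt{1-a/b}$. Recent work~\cite{BGR,Zhu} has extended bounds of Bernstein form to other observables and dynamics. Theorem~\ref{thm:bounds} gives the best possible exponent in the reversible bounded case, at every order $n$.

\medskip
In Sec.~\ref{sec:examples}, we apply Theorem~\ref{thm:main} to shared switching protocols and show that its restrictions are necessary. We conclude in Sec.~\ref{sec:outlook}. The longest step of the proof, which locates the edge of $W$, is given in Appendix~\ref{app:edge}.

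\section{Mapping to a switching process}
\label{sec:mapping}

In all proofs we choose the unit of time so that $r=1$. We use three standard facts, in which $U$ is bounded and real, and $\rho$ denotes a probability density with respect to $\pi$. For the first two, see Ref.~\cite{Wu} and Sec.~2 of Ref.~\cite{GLWY}.

\begin{itemize}
\item[(F1)] The semigroup $e^{t(U-L)}$ is given by the Feynman--Kac formula. The top of the spectrum of $U-L$ is $\Lambda(U)=\sup_\rho[\pi(\rho U)-\cE(\sqrt\rho)]$. One has $t^{-1}\log\langle e^{t\ell_t(U)}\rangle\leq\Lambda(U)$, with equality in the limit $t\to\infty$. In particular, $\Psi(\theta)=\Lambda(\theta V)$, and $\PP(A(t)\geq at)\leq e^{-tI(a)}$ for $a\geq m$.

\item[(F2)] The map $\rho\mapsto\cE(\sqrt\rho)$ is convex. Hence $I$ is the lower semicontinuous envelope of $a\mapsto\inf\{\cE(\sqrt\rho):\pi(\rho V)=a\}$. If $a>m$ and $I$ is finite near $a$, then $t^{-1}\log\PP(A(t)\geq at)\to-I(a)$.

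\item[(F3)] If $\Lambda(U)$ is an eigenvalue of $U-L$, it is simple and has an almost everywhere positive eigenfunction. Conversely, a nonnegative eigenfunction in $L^2(\pi)$ has eigenvalue $\Lambda(U)$.
\end{itemize}

The first part of (F3) is the Perron--Frobenius theorem~\cite{RS}. It applies because Eq.~\eqref{eq:gap} gives $\langle f,e^{t(U-L)}g\rangle>0$ for nonzero $f,g\geq0$ and large $t$. For the converse, the same inequality shows that a nonnegative eigenfunction $v$, with eigenvalue $\lambda$, is positive. The functions $f$ dominated by a multiple of $v$ are then dense, and they satisfy $\langle f,e^{t(U-L)}f\rangle=O(e^{\lambda t})$.

\subsection{Rank-one operators}
\label{sec:rankone}

Let $X$ be a bounded self-adjoint operator, $\Omega$ a unit vector, and $P$ the projection onto $\Omega$. Let $W$ be the spectral measure of $X$ in the state $\Omega$, with mean $m$ and Cauchy transform $G$. Let $[x_{\min},x_{\max}]$ be the convex hull of the spectrum of $X$. It contains $[a_{\min},a_{\max}]$, and it may be larger if $\Omega$ is not cyclic. Define $\Psi_X(\theta)$ as the top of the spectrum of $\theta X+P-1$, and $I_X$ as its Legendre transform. The switching process corresponds to multiplication by $D$ on $L^2(W)$, with $\Omega$ the constant function.

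\begin{lemma}\label{lem:rankone}
For $\theta>0$, one has $\Psi_X(\theta)=\theta z_\theta-1$, where $z_\theta=\inf\{z>x_{\max}:G(z)\leq\theta\}$. For $m\leq a\leq x_{\max}$,
\begin{equation}
I_X(a)=1-\inf_{z>x_{\max}}(z-a)\,G(z).
\label{eq:IX}
\end{equation}
Moreover, $I_X<1$ on $(x_{\min},x_{\max})$ and $I_X=\infty$ outside $[x_{\min},x_{\max}]$.
\end{lemma}

\begin{proof}
Since $P\geq0$, we have $\Psi_X(\theta)\geq\theta x_{\max}-1$. For $z>x_{\max}$, the inequality $\Psi_X(\theta)\leq\theta z-1$ means $P\leq\theta(z-X)$. This is equivalent to $G(z)=\|(z-X)^{-1/2}\Omega\|^2\leq\theta$, which proves the first claim.

Since $\Psi_X(\theta)\geq\theta m$, only $\theta>0$ is needed in the Legendre transform when $a\geq m$. Hence $1-I_X(a)$ is the infimum of $\theta(z-a)$ over $z>x_{\max}$ and $\theta\geq G(z)$. This gives Eq.~\eqref{eq:IX}, and $I_X(a)=\infty$ for $a>x_{\max}$. If $a<x_{\max}$, the positive function $(z-a)G(z)$ tends to $1$ at infinity and stays away from zero as $z\downarrow x_{\max}$, so $I_X(a)<1$. The case $a\leq m$ is symmetric.
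\end{proof}

Let $z(\theta)$ be the inverse of the decreasing function $G$ on $(a_{\max},\infty)$. We call $\psi(\theta)=\theta z(\theta)-1$ the \emph{regular branch}. It equals $\theta R(\theta)$ for small $\theta$, and it equals $\Psi_X(\theta)$ as long as $z(\theta)\geq x_{\max}$. Its derivative is $\psi'(\theta)=\bar a(z(\theta))$, where
\begin{equation}
\bar a(z)=z+\frac{G(z)}{G'(z)}=\frac{\int D\,(z-D)^{-2}\,W(\dd D)}{\int(z-D)^{-2}\,W(\dd D)}.
\label{eq:abar}
\end{equation}
If $W$ is not a point mass, then $a_{\min}<\bar a(z)<a_{\max}$.

\subsection{A compression of the tilted generator}

We now construct $X$ from the Markov process. Let $\cH=L^2(\pi)$, let $\one$ be the constant function, and let $\cH_0$ be its orthogonal complement. On $\cH_0$ we have $L\geq1$, so that $S=(1-L^{-1})^{1/2}$ is well defined there. Consider the full Fock space
\begin{equation}
\cF=\mathbb C\Omega\oplus\bigoplus_{n\geq1}\cH_0^{\otimes n}=\mathbb C\Omega\oplus(\cH_0\otimes\cF).
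\end{equation}
Define $T:\cF\to\cH\otimes\cF$ by
\begin{equation}
T\Omega=\one\otimes\Omega,\qquad
T(h\otimes\xi)=(L^{-1/2}h)\otimes\xi+\one\otimes(Sh\otimes\xi),\qquad h\in\cH_0,\ \xi\in\cF.
\label{eq:T}
\end{equation}
In the last term, $Sh\otimes\xi$ is regarded as a vector of $\cF$.

\begin{lemma}\label{lem:T}
(a) The map $T$ is an isometry, and $\|(L^{1/2}\otimes\Id)T\Phi\|^2=\langle\Phi,(1-P)\Phi\rangle$ for all $\Phi\in\cF$.

(b) If $\|f\|=1$ and $\cE(f)<1$, then the range of $T$ contains $f\otimes\zeta$ for some $\zeta\neq0$.
\end{lemma}

\begin{proof}
(a) Write $\Phi=\alpha\Omega+\Phi'$ with $\Phi'\in\cH_0\otimes\cF$. Then
\[
T\Phi=\alpha\,\one\otimes\Omega+(L^{-1/2}\otimes\Id)\Phi'+\one\otimes(S\otimes\Id)\Phi'.
\]
The three terms are orthogonal, and $L^{-1}+S^2=1$ on $\cH_0$. Thus $\|T\Phi\|=\|\Phi\|$. The operator $L^{1/2}\otimes\Id$ annihilates the first and third terms and maps the second to $\Phi'$.

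(b) Write $f=\alpha\one+h$ with $h\in\cH_0$, and let $g=L^{1/2}h$. Then
\begin{equation}
\|Sg\|^2=\cE(f)-\|h\|^2<1-\|h\|^2=|\alpha|^2.
\end{equation}
Therefore $u=Sg/\alpha$ has norm less than $1$. The series $\zeta=\Omega+\sum_{n\geq1}u^{\otimes n}$ converges in $\cF$ and satisfies $\zeta=\Omega+u\otimes\zeta$. Consequently,
\[
T(\alpha\Omega+g\otimes\zeta)=h\otimes\zeta+\alpha\,\one\otimes(\Omega+u\otimes\zeta)=f\otimes\zeta.\qedhere
\]
\end{proof}

The geometric vectors $\zeta$ are familiar from the theory of complete Nevanlinna--Pick kernels~\cite{AM}, where they linearize Hermitian forms with a single positive direction. Here that form is $\|f\|^2-\cE(f)$.

We now set
\begin{equation}
X=T^*(V\otimes\Id)\,T,
\label{eq:X}
\end{equation}
and define $W$ as the spectral measure of $X$ in the state $\Omega$. Since $X\Omega=m\Omega+L^{-1/2}(V-m)$, this measure has mean $m$ and positive variance. By Lemma~\ref{lem:T}(a), in the sense of quadratic forms,
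\begin{equation}
\theta X+P-1=T^*\big[(\theta V-L)\otimes\Id\big]T.
\label{eq:compression}
\end{equation}
A rank-one operator of the switching type is thus a compression of copies of the tilted generator. Lemma~\ref{lem:T}(b) says that this compression loses no state whose cost is below the gap.

\subsection{Proof of Theorem~\ref{thm:main}}

Equation~\eqref{eq:compression} gives $\Psi_X\leq\Psi$, and hence $I_X\geq I$. Conversely, suppose that $I(a)<1$. By (F2), there are unit vectors $f_n\geq0$ with $\pi(f_n^2V)\to a$ and $\cE(f_n)\to I(a)$. For large $n$, Lemma~\ref{lem:T}(b) and Eq.~\eqref{eq:compression} give $\Psi_X(\theta)\geq\theta\pi(f_n^2V)-\cE(f_n)$ for every real $\theta$. Letting $n\to\infty$ shows that $I_X(a)\leq I(a)$. Together with Lemma~\ref{lem:rankone}, this proves
\begin{equation}
I=I_X<1\quad\text{on }(x_{\min},x_{\max}),\qquad I\geq1\quad\text{outside }[x_{\min},x_{\max}].
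\label{eq:IequalIX}
\end{equation}
The equality $I=I_X$ extends to the endpoints, because both functions are convex and lower semicontinuous.

If $z(\theta)\geq x_{\max}$, the function $\theta a-I_X(a)$ is maximal at $a=\bar a(z(\theta))$, which lies in $(x_{\min},x_{\max})$. By Eq.~\eqref{eq:IequalIX}, this point is a local maximum of the concave function $\theta a-I(a)$, and hence a global one. Therefore
\begin{equation}
\Psi(\theta)=\Psi_X(\theta)=\psi(\theta)\qquad\text{whenever }z(\theta)\geq x_{\max}.
\label{eq:Psiequal}
\end{equation}
The same argument applies to $-V$, so $\Psi(\theta)=\theta R(\theta)$ near $\theta=0$. This is Eq.~\eqref{eq:cumulants}. Uniqueness holds because free cumulants determine moments.

It remains to exclude that $X$ has spectrum beyond the support of $W$. Such spectrum would produce a first-order transition that the cumulants cannot see. The positivity of the Markov semigroup rules it out.

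\begin{lemma}\label{lem:edge}
For the operator~\eqref{eq:X}, one has $x_{\max}=a_{\max}$ and $x_{\min}=a_{\min}$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:edge}. Given it, Lemma~\ref{lem:rankone} yields $\Psi_X=\Psi_W$ and $I_X=I_W$, and Theorem~\ref{thm:main} follows from Eqs.~\eqref{eq:IequalIX} and~\eqref{eq:Psiequal}.\hfill$\square$

\medskip
To obtain Eq.~\eqref{eq:relax}, recall that the centered moments of $W$ are $\mu_2=\kappa_2$, $\mu_3=\kappa_3$ and $\mu_4=\kappa_4+2\kappa_2^2$. The Hankel inequality $\mu_2\mu_4\geq\mu_3^2+\mu_2^3$ becomes $\kappa_2^3\geq\kappa_3^2-\kappa_2\kappa_4$, and one substitutes Eq.~\eqref{eq:cumulants}.

The cumulant identity does not need the Markov property. Let $L$ be any self-adjoint operator with a simple ground state of energy $0$ and gap at least $1$, and let $V$ be any bounded self-adjoint operator. If $2|\theta|\,\|V\|<1$, unit vectors that nearly maximize the form of $\theta V-L$ have $\cE(f)<1$, so Lemma~\ref{lem:T} gives $\Psi(\theta)=\Psi_X(\theta)$ directly. The Rayleigh--Schr\"odinger coefficients of the top eigenvalue of $\theta V-L$ are therefore the free cumulants of a probability measure.

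\section{Phase diagram and dynamical condensation}
\label{sec:condensation}

In this section we prove Theorem~\ref{thm:phases}.

\subsection{Shape of the rate function}

By Eq.~\eqref{eq:abar} and the Cauchy--Schwarz inequality, $\bar a'=2-GG''/G'^2<0$ on $(a_{\max},\infty)$. As $z\to\infty$, we have $\bar a(z)\to m$. As $z\downarrow a_{\max}$, we have $\bar a(z)\to\ac$. Indeed, this follows from monotone convergence when the denominator in Eq.~\eqref{eq:critical} is finite. When it is infinite, the normalized weights in Eq.~\eqref{eq:abar} concentrate at $a_{\max}$. Thus $\Psi'$ is an analytic bijection from $(0,\tc)$ to $(m,\ac)$ with $\Psi''>0$, and $I$ is analytic on $(m,\ac)$ with $I''>0$.

Now suppose that $\ac<a_{\max}$, so that $\tc<\infty$. The derivative of $(z-a)G(z)$ is $G'(z)(\bar a(z)-a)$, which is positive for $a\geq\ac$. The infimum in Eq.~\eqref{eq:IW} is then reached as $z\downarrow a_{\max}$, which gives the linear branch.

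If $\Psi|_{(0,\tc)}$ had an analytic continuation through $\tc$, so would $z(\theta)=(\Psi(\theta)+1)/\theta$, with derivative $(\ac-a_{\max})/\tc\neq0$ at $\tc$. Its local inverse would continue $G$ to a disc around $a_{\max}$, with real values on the real axis. By Stieltjes inversion, $W$ would vanish near $a_{\max}$, which contradicts the definition of $a_{\max}$.

\subsection{Nearly optimal occupation densities}

Fix $m<a<a_{\max}$ and let $\theta=I'(a)>0$, so that $\Psi(\theta)=\theta a-I(a)$ and $I(a)<1$. For $\eta>0$, the set of probability densities
\begin{equation}
\cN_\eta=\big\{\rho:\ \pi(\rho V)\geq a-\eta,\ \ \cE(\sqrt\rho)\leq I(a)+\eta\big\}
\end{equation}
is nonempty and convex by (F2).

\begin{lemma}\label{lem:typical}
Let $U$ be bounded. If, for some $\eta>0$, every $\rho\in\cN_\eta$ satisfies $\pi(\rho U)\geq u$, then $\ell_t(U)>u-\varepsilon$ is typical at $a$ for every $\varepsilon>0$.
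\end{lemma}

\begin{proof}
By (F1), (F2) and the upper bound in the G\"artner--Ellis theorem~\cite{DZ}, the pair $(\ell_t(V),\ell_t(U))$ obeys a large-deviation upper bound. Its rate is the lower semicontinuous envelope of $\inf\{\cE(\sqrt\rho):\pi(\rho V)=a',\,\pi(\rho U)=u'\}$. This rate is at least $I(a)+\eta$ on the open set $\{a'>a-\eta,\ u'<u\}$. Hence $\PP(A(t)\geq at,\ \ell_t(U)\leq u-\varepsilon)\leq e^{-t(I(a)+\eta)+o(t)}$. It remains to divide by $\PP(A(t)\geq at)=e^{-tI(a)+o(t)}$.
\end{proof}

Consider any sequence $\rho_n\in\cN_{\eta_n}$ with $\eta_n\to0$. Pass to a subsequence along which $f_n=\sqrt{\rho_n}$ converges weakly in $L^2(\pi)$ to some $f\geq0$. The closed nonnegative form
\begin{equation}
\mathcal Q(f)=\Psi(\theta)\|f\|^2-\theta\pi(f^2V)+\cE(f)
\end{equation}
satisfies $\mathcal Q(f_n)\leq(1+\theta)\eta_n$. By weak lower semicontinuity, $\mathcal Q(f)=0$. Equation~\eqref{eq:gap} gives $\pi(f)^2=\lim\pi(f_n)^2\geq1-I(a)>0$. Thus $\theta V-L$ has a top eigenfunction, and by (F3)
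\begin{equation}
f=\sqrt{1-s}\;v,\qquad0\leq s<1,
\label{eq:weaklimit}
\end{equation}
where $v>0$ is normalized and does not depend on the sequence.

The remainder $w_n=f_n-f$ tends weakly to zero, so $\pi(w_n)\to0$ and $\|w_n\|^2\to s$. Equation~\eqref{eq:gap} then gives $\liminf\cE(w_n)\geq s$. Since $f$ lies in the domain of $L$, we also have $\cE(f_n)=\cE(f)+\cE(w_n)+o(1)$. Hence
\begin{equation}
I(a)\geq(1-s)\,\cE(v)+s.
\label{eq:lever}
\end{equation}

\subsection{The fluid component}

If $a<\ac$, then $\Psi$ is differentiable at $\theta$. The line $\theta'\mapsto\theta'\pi(v^2V)-\cE(v)$ supports $\Psi$ there, so $\pi(v^2V)=a$ and $\cE(v)=I(a)$. Since $I(a)<1$, Eq.~\eqref{eq:lever} forces $s=0$. Thus $f_n\to v$ in norm. As the sequence was arbitrary, $\pi(\rho U)\to\pi(v^2U)$ uniformly on $\cN_\eta$ as $\eta\to0$. Lemma~\ref{lem:typical}, applied to $U$ and $-U$, proves part (i).

If $a>\ac$, then $\theta=\tc$. For $\theta'<\tc$, let $v_{\theta'}$ be the normalized top eigenfunction given by part (i). As $\theta'\uparrow\tc$, we have $\mathcal Q(v_{\theta'})\to0$ and $\pi(v_{\theta'})^2\geq1-I(\ac)>0$. Along a subsequence, $v_{\theta'}$ therefore converges weakly to a positive multiple of $v$. The two eigenvalue equations give
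\begin{equation}
\langle v_{\theta'},Vv\rangle=\frac{\Psi(\tc)-\Psi(\theta')}{\tc-\theta'}\,\langle v_{\theta'},v\rangle.
\end{equation}
In the limit we obtain $\pi(v^2V)=\ac$, and hence $\cE(v)=I(\ac)$. Since $I$ is linear on $[\ac,a_{\max}]$ and $I(a_{\max})=1$, Eq.~\eqref{eq:lever} becomes $s\leq s_+$. For bounded $U\geq0$, weak lower semicontinuity gives $\liminf\pi(\rho_nU)\geq(1-s_+)\pi(v^2U)$. Lemma~\ref{lem:typical} now proves the statement on the background in part (ii).

\subsection{The condensate}

Let $\ac<a<a_{\max}$, and fix $N>0$ and $0<\varepsilon<s_-$. We first show that, for some $\eta>0$,
\begin{equation}
\pi\big((\rho-N)_+\big)\geq s_--\varepsilon\qquad\text{for all }\rho\in\cN_\eta.
\label{eq:notUI}
\end{equation}
Otherwise there is a sequence $\rho_n\in\cN_{\eta_n}$, with $\eta_n\to0$, that violates this bound. By Koml\'os' theorem~\cite{Komlos}, any bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere. By convexity, these means still violate the bound and still lie in sets $\cN_{\eta_n'}$ with $\eta'_n\to0$. We may thus assume that $\rho_n$ converges almost everywhere. By Eq.~\eqref{eq:weaklimit}, its limit is $(1-s)v^2$.

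Fatou's lemma, applied to $\rho_n(b-V)$, gives $b-a\geq(1-s)(b-\ac)$, that is, $s\geq s_-$. By dominated convergence, $\pi((\rho_n-N)_+)=1-\pi(\min(\rho_n,N))$ has a limit that is at least $s$. This contradiction proves Eq.~\eqref{eq:notUI}.

Equation~\eqref{eq:notUI} says that the convex sets $\cN_\eta$ and $\{h\in L^1(\pi):h\leq N\}$ are at $L^1$ distance at least $s_--\varepsilon$. By the Hahn--Banach theorem, there is a function $U$ with $|U|\leq1$ such that
\begin{equation}
\pi(\rho U)-\pi(hU)\geq s_--\varepsilon\qquad\text{for all }\rho\in\cN_\eta\text{ and }h\leq N.
\end{equation}
Since $h$ may be arbitrarily negative, $U\geq0$. Taking $h=N$ gives $\pi(U)\leq1/N$ and $\pi(\rho U)\geq s_--\varepsilon$. The set $B=\{U>\varepsilon\}$ satisfies $\pi(B)\leq1/(N\varepsilon)$ and $1_B\geq U-\varepsilon$. By Lemma~\ref{lem:typical}, the event $\ell_t(1_B)\geq s_--3\varepsilon$ is typical at $a$. Choosing $\varepsilon\leq\delta/3$ and $N=1/(\varepsilon\delta)$ completes the proof of Theorem~\ref{thm:phases}.\hfill$\square$

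\section{Optimal bounds from finitely many cumulants}
\label{sec:bounds}

Theorem~\ref{thm:main} reduces Theorem~\ref{thm:bounds} to Markov's classical bounds on a Cauchy transform. Let $G^\pm$ be the Cauchy transforms of $W_n^\pm$. Let $p_-$ be the monic polynomial of degree $n$ that vanishes at the atoms of $W_n^-$, all of which lie in $[a_{\min},a_{\max}]$. Let $p_+$ be the one that vanishes at the atoms of $W_n^+$ other than $b$. Set $\omega_-(D)=p_-(D)^2$ and $\omega_+(D)=(D-b)p_+(D)^2$. The polynomial $(\omega_\pm(z)-\omega_\pm(D))/(z-D)$ has the same integral in $D$ under $W$ and $W_n^\pm$, so that
\begin{equation}
G(z)-G^\pm(z)=\frac1{\omega_\pm(z)}\int\frac{\omega_\pm(D)}{z-D}\,W(\dd D).
\end{equation}
Since $a_{\max}\leq b$, it follows that $G^-\leq G$ on $(a_{\max},\infty)$ and $G\leq G^+$ on $(b,\infty)$.

Let $m\leq a\leq a_{\max}$. By Theorem~\ref{thm:main} and Eq.~\eqref{eq:IW},
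\begin{equation}
1-I(a)=\inf_{z>a_{\max}}(z-a)G(z)\leq\inf_{z>b}(z-a)G^+(z)=1-I_{W_n^+}(a).
\end{equation}
For $a_{\max}<a\leq b$ we have $I(a)\geq1\geq I_{W_n^+}(a)$, and for $a>b$ both rate functions are infinite. This proves the lower bound on $I$. The tail estimate follows from (F1).

Let $d\leq a_{\max}$ be the largest atom of $W_n^-$. For $m\leq a\leq d$,
\begin{equation}
1-I_{W_n^-}(a)=\inf_{z>d}(z-a)G^-(z)\leq\inf_{z>a_{\max}}(z-a)G(z)=1-I(a),
\end{equation}
while $I_{W_n^-}(a)=\infty$ for $a>d$. This proves the upper bound. Both bounds are attained by the switching processes with laws $W_n^\pm$, which have the required cumulants by Eq.~\eqref{eq:cumulants}.\hfill$\square$

\medskip
For $n=1$ and $m=0$, let $\kappa=\kappa_2=r\sigma^2/2$. The measure $W_1^+$ has mass $p=\kappa/(b^2+\kappa)$ at $b$ and mass $1-p$ at $-\kappa/b$. A time average $a$ requires a fraction $x=(ab+\kappa)/(b^2+\kappa)$ of the time to be spent at $b$. Hence
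\begin{equation}
I_{W_1^+}(a)=r\Big(\sqrt{x(1-p)}-\sqrt{p(1-x)}\Big)^2=\frac{ra^2}{\big(\sqrt{\kappa+ab}+\sqrt{\kappa(1-a/b)}\,\big)^2},
\end{equation}
which gives Eq.~\eqref{eq:bennett}.

\section{Shared switching and limits of the mapping}
\label{sec:examples}

\subsection{Particles with a shared switching protocol}

Consider $N$ Brownian particles with bounded diffusivities $D_i$ of laws $W_i$. Give each nonempty group $J\subset\{1,\dots,N\}$ a Poisson clock of rate $r_J\geq0$. When it rings, the particles in $J$ redraw their diffusivities independently. Then $L=\sum_Jr_J(1-P_J)$, where $P_J$ averages over the variables in $J$.

The projections $P_J$ commute. On functions that depend only on the variables in a set $J'$ and are centered in each of them, $L$ acts as the scalar $\sum_{J\cap J'\neq\emptyset}r_J$. Equation~\eqref{eq:gap} therefore holds with $r=\min_i\sum_{J\ni i}r_J$, which we assume positive. The sum of the positions has diffusivity $V=\sum_iD_i$. By Theorem~\ref{thm:main}, its SCGF is that of a \emph{single} switching diffusion, with an effective law $W$, for $q^2<\tc$.

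If all particles obey one common clock, $W$ is the classical convolution $W_1*\dots*W_N$. If each has only its own clock of rate $r$, the SCGFs add, so the $R$-transforms add and $W$ is the free convolution $W_1\boxplus\dots\boxplus W_N$. Mixed protocols give probability measures that interpolate between the two. For example, take two particles with private rates $(1-\gamma)r$ and common rate $\gamma r$. Fourth-order perturbation theory gives
\begin{equation}
\kappa_4(W)=\kappa_4(W_1)+\kappa_4(W_2)+\frac{2\gamma}{2-\gamma}\,\kappa_2(W_1)\,\kappa_2(W_2).
\end{equation}
Other interpolations between classical and free convolution were proposed in Refs.~\cite{BGL,MP}.

From this viewpoint, the fact that a sum of $R$-transforms is an $R$-transform~\cite{Voiculescu} reflects the stability of the spectral gap under independent products. Likewise, replacing $r$ by $r/\tau$ with $\tau\geq1$ preserves Eq.~\eqref{eq:gap} and replaces $R(g)$ by $R(g/\tau)$. This recovers the existence of the free convolution powers $W^{\boxplus\tau}$ for all real $\tau\geq1$~\cite{NS}.

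\subsection{Reversibility is necessary}

Consider the cycle $0\to1\to2\to0$ with rates $\varepsilon,1,1$, and let $V$ be the indicator of $\{1,2\}$. The stationary flux through each edge equals $\pi(\{1\})=\pi(\{2\})$. Hence $\langle f,Lf\rangle\geq\frac12\pi((f-f(0))^2)$ for real $f$, and the Poincar\'e inequality holds with $r=1/2$ for every $\varepsilon$. The SCGF solves $(\Psi+\varepsilon)(\Psi+1-\theta)^2=\varepsilon$, which gives $C_n/n!=(n+1)\varepsilon+O(\varepsilon^2)$. The right-hand side of Eq.~\eqref{eq:relax} is then asymptotic to $1/(27\varepsilon)$. Without detailed balance, this inequality can fail by an arbitrarily large factor, and no measure $W$ satisfies Eq.~\eqref{eq:cumulants} with this $r$.

\subsection{No universality above the gap}

Let $j$ be any continuous convex function on $[1,2]$ with $j(1)=1$ and right derivative $j'(1)=1+\gamma>1$. We construct a reversible process with gap at least $1$ for which $I=j$ on $(1,2)$.

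The state space consists of a point $*$ of mass $1-\varepsilon$ and the square of points $(a,u)\in[1,2]\times[0,1]$, with density $2\varepsilon u$. Set $V(*)=0$ and $V(a,u)=a$. The process jumps at rate $k$, where $k(*)=1$ and $k(a,u)=j(a)+u$, to a state drawn from $k\pi/\pi(k)$. Then $Lf=kf-k\,\pi(kf)/\pi(k)$ and $\cE(f)=\min_c\pi(k|f-c|^2)$. Since $k\geq1$, Eq.~\eqref{eq:gap} holds with $r=1$.

The top of the essential spectrum of $\theta V-L$ is $j^*(\theta)=\max_a[\theta a-j(a)]$, so $\Psi\geq j^*$. As in Lemma~\ref{lem:rankone}, equality holds if $\pi\big(k^2/(j^*+k-\theta V)\big)\leq\pi(k)$. For $\theta\geq1+\gamma$ we have $j^*(\theta)\geq\gamma$, and the left-hand side is at most $(1+\gamma)^{-1}+2\varepsilon\max k^2$. This is less than $1$ for small $\varepsilon$. Thus $\Psi=j^*$ on $[1+\gamma,\infty)$, and $I=j$ on $(1,2)$. In particular, singularities of $I$ can be dense immediately above the level $r$.

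\section{Conclusion and outlook}
\label{sec:outlook}

For a bounded observable of a reversible Markov process with gap at least $r$, we have encoded the rate function below the level $r$ in one probability measure $W$. The free cumulants of $W$ give the scaled cumulants, its edge decides whether there is a coexistence phase, and its quadrature rules give optimal tail bounds.

The mapping concerns exponential rates only. Our condensate is defined through occupation times, and we have not shown that it occupies a single time interval, as it does in the model of Ref.~\cite{GSMS}. We expect that statement, and the shape of the condensate peak, to require regularity assumptions. It would be interesting to know whether the edge exponent of $W$ controls them in general. A second open direction is to reach costs above the gap, by keeping finitely many slow modes and replacing $W$ with a matrix-valued measure.

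\appendix
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{The edge of the effective distribution}
\label{app:edge}

Here we prove Lemma~\ref{lem:edge}. By symmetry, it suffices to treat the upper edge. Suppose that $x_{\max}>a_{\max}$, and let $\theta_0=G(x_{\max})$. The functions $z(\theta)$ and $\psi(\theta)$ are then analytic in a complex neighborhood of $\theta_0$. By Eq.~\eqref{eq:Psiequal}, $\Psi=\psi$ on $(0,\theta_0]$. For $\theta$ slightly larger than $\theta_0$, on the other hand,
\begin{equation}
\Psi(\theta)\geq\Psi_X(\theta)\geq\theta x_{\max}-1>\psi(\theta).
\label{eq:crossing}
\end{equation}
We will show that $\psi(\theta)$ remains an eigenvalue of $\theta V-L$ with a nonnegative eigenfunction slightly beyond $\theta_0$. By (F3), this contradicts Eq.~\eqref{eq:crossing}. The argument follows the idea of Pringsheim's theorem on power series with nonnegative coefficients.

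Set $a_0=\psi'(\theta_0)$. By Eq.~\eqref{eq:abar}, $\theta_0a_0-\psi(\theta_0)=1+G(x_{\max})^2/G'(x_{\max})<1$. We can therefore fix $c>0$ such that
\begin{equation}
\theta_0(a_0+c)-\psi(\theta_0)\leq1-3c.
\label{eq:choiceofc}
\end{equation}

\subsection{Continuation of the eigenfunction}

On the cyclic subspace generated by $\Omega$, the spectrum of $X$ is the support of $W$. The vector $\Phi_\theta=(z(\theta)-X)^{-1}\Omega$, computed in that subspace, is thus analytic near $\theta_0$. It satisfies
\begin{equation}
(\theta X+P-1)\Phi_\theta=\psi(\theta)\Phi_\theta,\qquad\langle\Omega,\Phi_\theta\rangle=\theta.
\end{equation}
Let $v_\theta\otimes\Omega$ be the component of $T\Phi_\theta$ in $\cH\otimes\mathbb C\Omega$. Then $v_\theta$ is an analytic $L^2(\pi)$-valued function, and $\pi(v_\theta)=\langle T\Omega,T\Phi_\theta\rangle=\theta$.

For real $\theta\leq\theta_0$, we have $\psi(\theta)=\Psi(\theta)$. By Eq.~\eqref{eq:compression}, $T\Phi_\theta$ then maximizes the Rayleigh quotient of $(\theta V-L)\otimes\Id$, so it is an eigenvector of that operator. Hence $v_\theta$ is a top eigenfunction of $\theta V-L$, and it is positive by (F3). The eigenvalue equation can be written as $v_\theta=(1+L)^{-1}(\theta V+1-\psi(\theta))v_\theta$. By the identity theorem, it holds in a whole neighborhood of $\theta_0$, and $v_\theta$ is real when $\theta$ is real. It remains to prove that $v_\theta\geq0$ for some $\theta>\theta_0$.

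\subsection{A path representation}

Write $v_\theta=\sum_{k\geq0}(\theta-\theta_0)^ku_k$, where $u_0>0$. For small $\varrho>0$, the function $h=\sum_k\varrho^k|u_k|$ belongs to $L^2(\pi)$. Choose $N$ so large that the set $K=\{h\leq Nu_0\}$ satisfies $2\pi(K^c)\leq c$. For a unit vector $f$, we have $|\pi(f)|^2\leq2\|1_Kf\|^2+2\pi(K^c)$. Equation~\eqref{eq:gap} then gives
\begin{equation}
L+2\cdot1_K\geq1-c.
\label{eq:killed}
\end{equation}
Next, choose $\delta>0$ so small that, on the disc $\Delta=\{|\theta-\theta_0|<2\delta\}$, we have $\mathrm{Re}\,\theta>0$, the functions $\psi$ and $v_\theta$ are analytic and bounded, and
\begin{equation}
\Big|\frac{v_\theta}{u_0}-1\Big|\leq\frac12\ \text{ on }K,\qquad
\mathrm{Re}\,[\theta a-\psi(\theta)]\leq1-2c\ \text{ for }-\|V\|_\infty\leq a\leq a_0+c.
\label{eq:disc}
\end{equation}
This is possible by the definition of $K$ and by Eq.~\eqref{eq:choiceofc}.

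For real $\theta\leq\theta_0$ in $\Delta$, the operator $Q=\psi(\theta)-\theta V+L+2\cdot1_K$ is nonnegative. It is also injective, since a vector in its kernel would be a top eigenfunction that vanishes on $K$. Hence $e^{-tQ}\to0$ strongly. From $Qv_\theta=2\cdot1_Kv_\theta$, we obtain $v_\theta=2\int_0^\infty e^{-tQ}1_Kv_\theta\,\dd t$. For any measurable set $B$, the Feynman--Kac formula turns this identity into
\begin{equation}
\pi(1_Bv_\theta)=\int e^{\theta A(t)-\psi(\theta)t}\,\frac{v_\theta}{u_0}(Z(t))\;\dd\mu ,
\label{eq:path}
\end{equation}
where $\mu$ is the following positive measure on pairs consisting of a time and a trajectory:
\begin{equation}
\dd\mu=2\cdot1_B(Z(0))\;e^{-2\int_0^t1_K(Z(s))\,\dd s}\;(1_Ku_0)(Z(t))\;\dd t\,\dd\PP.
\end{equation}
This measure does not depend on $\theta$. By Eq.~\eqref{eq:killed}, its marginal in $t$ has density at most $2\|u_0\|e^{-(1-c)t}$.

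Let $F_1(\theta)$ be the part of the integral~\eqref{eq:path} on which $A(t)<(a_0+c)t$. By Eq.~\eqref{eq:disc}, the integrand there has modulus at most $\frac32e^{(1-2c)t}$ for all $\theta\in\Delta$. Thus $F_1$ is analytic on $\Delta$, and it is nonnegative for all real $\theta\in\Delta$. The function $F_2(\theta)=\pi(1_Bv_\theta)-F_1(\theta)$ is analytic on $\Delta$ as well. For real $\theta\leq\theta_0$, it equals the part of the integral on which $A(t)\geq(a_0+c)t$.

\subsection{A change of variable that makes all coefficients nonnegative}

Take $\theta_1\in(\theta_0-\delta,\theta_0)$ and write $\theta=\theta_1+\varepsilon$. The integrand of $F_2$ equals its positive value at $\theta_1$ multiplied by $e^{tp(\varepsilon)+q(\varepsilon)}$, where
\begin{equation}
p(\varepsilon)=\varepsilon\,\frac{A(t)}t-\psi(\theta_1+\varepsilon)+\psi(\theta_1),\qquad
q(\varepsilon)=\log\frac{v_{\theta_1+\varepsilon}}{v_{\theta_1}}(Z(t)).
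\end{equation}
Both functions are analytic for $|\varepsilon|<\delta$ and vanish at $0$. Denote their Taylor coefficients by $p_k$ and $q_k$. By convexity, $\psi'(\theta_1)\leq a_0$, so $p_1\geq c$. By Eq.~\eqref{eq:disc} and Cauchy's estimates, there is a constant $M\geq1/\delta$ such that $|p_k|\leq M^k$ for $k\geq2$ and $|q_k|\leq M^k$ for $k\geq1$. This constant is independent of $\theta_1$, $B$, $t$ and the trajectory.

Let $\varepsilon(\eta)$ be the analytic solution, vanishing at $\eta=0$, of
\begin{equation}
c\,\varepsilon=\eta+\sum_{k\geq2}M^k\varepsilon^k.
\end{equation}
Solving order by order shows that its Taylor coefficients are nonnegative, the first being $1/c$. Fix $\eta_1>0$, depending only on $c$ and $M$, such that $\varepsilon(\eta)$ is analytic with $|\varepsilon(\eta)|<1/M$ for $|\eta|<\eta_1$. If a series $g(\varepsilon)=\sum_{k\geq1}g_k\varepsilon^k$ has $g_1\geq c$ and $g_k\geq-M^k$ for $k\geq2$, then
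\begin{equation}
g(\varepsilon(\eta))=\eta+(g_1-c)\,\varepsilon(\eta)+\sum_{k\geq2}(g_k+M^k)\,\varepsilon(\eta)^k
\end{equation}
has nonnegative Taylor coefficients in $\eta$. This applies both to $p(\varepsilon)$ and to $q(\varepsilon)+(M+c)\varepsilon$. The exponential of $tp+q+(M+c)\varepsilon$ therefore has nonnegative coefficients in $\eta$.

For small $\eta>0$, we have $\theta_1+\varepsilon(\eta)\leq\theta_0$, so $F_2$ is given by its integral. Tonelli's theorem yields
\begin{equation}
e^{(M+c)\varepsilon(\eta)}\,F_2\big(\theta_1+\varepsilon(\eta)\big)=\sum_{n\geq0}\gamma_n\eta^n,\qquad\gamma_n\geq0.
\end{equation}
The left-hand side is analytic for $|\eta|<\eta_1$. The $\gamma_n$ are its Taylor coefficients, so the identity holds on that whole disc. Since $\varepsilon(\eta)\geq\eta/c$ for $\eta\geq0$, we conclude that $F_2\geq0$ on $[\theta_1,\theta_1+\eta_1/c)$.

Finally, choose $\theta_1>\theta_0-\eta_1/c$. For every $\theta$ between $\theta_0$ and $\theta_1+\eta_1/c$, and every set $B$, we obtain $\pi(1_Bv_\theta)=F_1(\theta)+F_2(\theta)\geq0$. Thus $v_\theta$ is a nonnegative eigenfunction, and it is nonzero because $\pi(v_\theta)=\theta$. By (F3), $\psi(\theta)=\Psi(\theta)$, in contradiction with Eq.~\eqref{eq:crossing}.\hfill$\square$

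\end{document}
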